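\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[nameinlink,capitalise]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Auditing for Core Stability without Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider participatory budgeting with $n$ voters, $m$ candidates of arbitrary sizes, and non-negative additive utilities. The \emph{core auditing} problem asks for the factor by which the voters' entitlements must be scaled so that no coalition can afford an outcome that all its members prefer to a given committee. Munagala, Shen and Wang proved that this factor can be approximated within $O(\min(\log m,\log n))$ in polynomial time. Their proof solves an exponentially large linear program by the ellipsoid method, and then applies two different randomized roundings.

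We give a short, elementary proof of their theorem. The voters receive equal budgets and greedily buy candidates. If fewer than half of them end up better off, we discard the others and start again. Either some round finds a cheap deviation, or the discarded voters' bids and payments certify that every deviation is expensive. This one deterministic algorithm gives both logarithmic bounds, with the explicit ratio $12(1+\lceil\log_2\min(m,n)\rceil)$. For approval elections, the upper bound on the integrality gap and the approximate audit of the sub-core each follow in a few lines.
\end{abstract}

\section{Introduction}
In \emph{participatory budgeting}, $n$ voters choose from a set $C$ of $m$ candidate projects. Candidate $j$ has a rational size $s_j\ge 0$, and a \emph{committee} $T\subseteq C$ has size $s(T)=\sum_{j\in T}s_j$. The outcome of the election is a committee $W$ of size at most a budget $k>0$. Utilities are additive, so voter $i$ values $T$ at $U_i(T)=\sum_{j\in T}u_{ij}$. As in~\cite{MSW}, the $u_{ij}$ are non-negative integers; rational utilities can be scaled to this form. All numbers are written in binary. An {\sc Approval Election} is the special case with unit sizes in which each voter $i$ has a set $A_i\subseteq C$ and $U_i(T)=|A_i\cap T|$.

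\paragraph{Core Stability.} Suppose each voter controls a share $k/n$ of the budget. A group of voters can object to $W$ if their shares suffice for a committee that every one of them strictly prefers. The \emph{core} consists of the committees to which no group can object. Scaling the shares gives a quantitative version.

\begin{definition}
A committee $W$ is in the \emph{$\theta$-approximate core} unless some non-empty $S\subseteq[n]$ and some $T\subseteq C$ satisfy $s(T)\le\theta\cdot|S|\cdot\frac kn$ and $U_i(T)>U_i(W)$ for every $i\in S$.
\end{definition}

\paragraph{Auditing for Approximate Stability.} Munagala, Shen and Wang~\cite{MSW} introduced the following \emph{core auditing} problem.
\begin{quote}
Given an election and its outcome $W$, find the least value $\theta_c$ for which $W$ is outside the $\theta_c$-approximate core.
\end{quote}
They showed that the problem is {\sc APX-Hard}. Their main algorithmic theorem is a polynomial time $O(\min(\log m,\log n))$ approximation, proved for {\sc Approval Elections}~\cite[Theorem 4.1]{MSW} and then for arbitrary sizes and additive utilities~\cite[Theorem 5.1]{MSW}. This paper gives a simpler proof of that theorem in its general form. We do not revisit the hardness results.

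\subsection{Our Results}
Throughout, let
\[
L=1+\lceil\log_2\min(m,n)\rceil .
\]

\paragraph{Approximation Algorithm.} In \cref{sec:approx} we approximate $\theta_c$ within a factor $12L$ in deterministic polynomial time, for arbitrary sizes and non-negative additive utilities. The algorithm also outputs a deviation attaining its estimate.

The proof in~\cite{MSW}, which is the only earlier proof we know, has several stages. It guesses the largest candidate of an optimal deviation and writes a linear program with exponentially many knapsack cover inequalities~\cite{Carr}. It solves this program approximately by the ellipsoid method, with a dynamic program as the separation oracle. It then rounds the solution in one way to get $O(\log m)$ and in another way to get $O(\log n)$, each time using Chernoff bounds.

Our proof needs none of these stages and invokes no outside result. It rests on two observations. In a suitable greedy auction, an unsatisfied voter's money per unit of missing utility never decreases. And a set of voters can be halved only logarithmically often. General sizes and utilities are handled directly, and the two logarithms are two ways of counting the rounds of the same algorithm.

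\paragraph{Lindahl Priceability.} The analysis in~\cite{MSW} also compares $\theta_c$ with the value of a linear program and with the Lindahl priceability ratio $\theta_\ell$. In \cref{sec:lindahl} we deduce from our proof that $\theta_\ell\le\theta_c\le 6L\,\theta_\ell$, and that the linear program for {\sc Approval Elections} has integrality gap at most $6L$.

\paragraph{Sub-core.} For {\sc Approval Elections}, \cite{MSW} audits a weaker notion, the sub-core, by a further linear program and rounding. In \cref{sec:subcore} we obtain a $12L$ approximation for it by changing the input to our algorithm.

\subsection{Related Work}
\paragraph{Proportionality in Social Choice.} Letting voters buy candidates out of equal budgets, with payments proportional to utility up to a cap, is the idea of the Method of Equal Shares~\cite{PS,PPS}. A variant in which voters may overspend appears in~\cite{BOS}. The closest relative of our auction is Residual-Budget Greedy~\cite{Ai}, a rule for full justified representation that Neoh and Teh~\cite{NT} extend to additive utilities and costs. The idea of bidding one's remaining money divided by one's missing utility, and the monotonicity of this ratio, should be credited to that line of work. Our auction and its analysis (Lemma~\ref{lem:auction}) are a variant with voter-specific targets and bounded overspending. Our contribution is to combine this variant with repeated halving so as to audit a committee.

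Becker, Greger and Peters~\cite{BGP} recently proved that every {\sc Approval Election} has a committee in the core. Their result concerns choosing a committee, whereas an auditor must take the committee as given.

\paragraph{Density and Covering Problems.} Core auditing generalizes the densest subgraph problem~\cite{MSW}. For $0/1$ utilities it is a minimum density sub-collection problem, for which Shi et al.~\cite{Shi} gave an LP-based $O(r_{\max}\log^2 n)$ approximation, where $r_{\max}$ is the largest covering requirement. Our outer loop is in the spirit of greedy peeling for densest subgraph~\cite{Charikar}, and especially of its batched form~\cite{BKV}. Geometrically shrinking sets of voters are also used to construct approximately stable committees~\cite{JMW}. There the recursion is on the unsatisfied voters, while ours is on the satisfied ones. Reading a lower bound off the payments of a greedy algorithm is the method of dual fitting~\cite{Chvatal,RV}. Finally, taking all very small candidates outright is a standard device that is also used in~\cite{MSW}.

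\section{A Price Bound for $\theta_c$}
\label{sec:program}
Give voter $i$ the \emph{target} $r_i=U_i(W)+1$. We say that $T$ \emph{satisfies} $i$ if $U_i(T)\ge r_i$, and write $N(T)$ for the set of voters that $T$ satisfies. Since utilities are integers, these are exactly the voters who strictly prefer $T$ to $W$. With $R=n/k$, we therefore have
\[
\theta_c=R\cdot\delta,\qquad\text{where}\qquad \delta=\min_{T:\,N(T)\ne\varnothing}\frac{s(T)}{|N(T)|}.
\]
If $C$ satisfies nobody then $\delta=\infty$, and if the candidates of size zero together satisfy somebody then $\delta=0$. Both cases can be recognized immediately, and we exclude them from now on. Then $s_{\min}/n\le\delta\le s(C)$, where $s_{\min}$ is the least positive size.

Given prices $p_{ij}\ge0$, write $p_i(T)=\sum_{j\in T}p_{ij}$. Voter $i$ is \emph{priced out at $\lambda$} if $p_i(T)\ge\lambda$ for every $T$ that satisfies her. Our only lower bound on $\delta$, apart from the trivial one above, is the classical argument that places Lindahl equilibria in the core~\cite{Foley}.

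\begin{lemma}\label{lem:price}
Let $\beta>0$. If every voter is priced out at $\lambda$, and $\sum_i p_{ij}\le\beta s_j$ for every $j$, then $\delta\ge\lambda/\beta$.
\end{lemma}
\begin{proof}
For every $T$ we have $\lambda\,|N(T)|\le\sum_{i\in N(T)}p_i(T)\le\beta\, s(T)$.
\end{proof}

\section{A Logarithmic Approximation for Auditing the Core}
\label{sec:approx}

\begin{theorem}\label{thm:main}
For arbitrary sizes and non-negative additive utilities, $\theta_c$ can be approximated within a factor $12L=O(\min(\log m,\log n))$ in deterministic polynomial time. More precisely, whenever $\theta_c$ is finite, the algorithm finds a committee $T$ with $N(T)\neq\varnothing$ and
\[
\theta_c\le R\cdot\frac{s(T)}{|N(T)|}\le 12L\cdot\theta_c .
\]
\end{theorem}

\paragraph{The Auction.} The procedure {\sc Auction}$(V,\lambda)$ takes a non-empty set $V$ of voters and a per-voter budget $\lambda>0$. It builds a committee $T$ and prices $p_{ij}$ for $i\in V$ and $j\in C$.
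\begin{enumerate}
\item Start with $T=\{j: s_j\le\lambda|V|/m\}$, and set all prices of these candidates to $0$.
\item A voter $i\in V$ is \emph{active} as long as $T$ does not satisfy her. Her \emph{rate}, and her \emph{bid} for a candidate $j\notin T$, are then
\[
\rho_i=\frac{\lambda-p_i(T)}{r_i-U_i(T)}\qquad\text{and}\qquad b_{ij}=\min(\lambda,\ \rho_i u_{ij}).
\]
Satisfied voters bid $0$. While some $j\notin T$ has $\sum_{i\in V}b_{ij}\ge s_j$, choose payments $p_{ij}\in[0,b_{ij}]$ that sum to $s_j$, add $j$ to $T$, and recompute the rates and bids.
\item For each $j\notin T$, set $p_{ij}$ to the final bid $b_{ij}$.
\end{enumerate}
Bids are capped at the initial budget, not at the money that remains. A voter may therefore overspend, but we will see that she can do so only on her last purchase.

\begin{lemma}\label{lem:auction}
At the end of {\sc Auction}$(V,\lambda)$:
\begin{itemize}
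\item[(a)] $0\le p_{ij}\le\lambda$ for all $i\in V$ and $j\in C$, and $\sum_{i\in V}p_{ij}\le s_j$ for all $j\in C$;
\item[(b)] $s(T)\le3\lambda|V|$;
\item[(c)] every voter in $V\setminus N(T)$ is priced out at $\lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
A voter's rate never decreases while she is active. Indeed, if she is missing utility $d$, then her remaining money is $\rho_i d$. After $j$ is bought, she is missing $d-u_{ij}$ and has at least $\rho_i(d-u_{ij})$ left. In particular, rates start positive and stay positive, so all bids lie in $[0,\lambda]$. Part (a) now follows from the choice of payments for $j\in T$, and from the stopping condition for $j\notin T$.

Since her rate is positive, an active voter has paid less than $\lambda$. She pays at most $\lambda$ for the purchase that satisfies her, if there is one, and nothing afterwards. So the candidates bought in Step 2 have total size at most $2\lambda|V|$. Those taken in Step 1 have total size at most $\lambda|V|$. This proves (b).

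For (c), let $i$ be active at the end, with final rate $\rho_i$, and let $T'$ satisfy her. If $p_{ij}=\lambda$ for some $j\in T'$, we are done. Otherwise $p_{ij}=\rho_iu_{ij}$ for all $j\in T'\setminus T$. Since her rate never decreased, we also have $p_{ij}\le\rho_iu_{ij}$ for all $j\in T$. Hence
\begin{align*}
p_i(T')-p_i(T)&=p_i(T'\setminus T)-p_i(T\setminus T')\\
&\ge\rho_i\big(U_i(T')-U_i(T)\big)\ \ge\ \rho_i\big(r_i-U_i(T)\big)\ =\ \lambda-p_i(T),
\end{align*}
so $p_i(T')\ge\lambda$.
\end{proof}

\subsection{Proof of \cref{thm:main}}

\paragraph{Halving the Voters.} The procedure {\sc Audit}$(\lambda)$ starts with $V=[n]$ and repeats the following \emph{round} while $V\ne\varnothing$.
\begin{enumerate}
\item Run {\sc Auction}$(V,\lambda)$ from scratch, and let $T$ be its committee.
\item If $T$ satisfies at least half of $V$, return $T$.
\item Otherwise, discard from $V$ the voters that $T$ does not satisfy. Each of them keeps her prices from this auction.
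\end{enumerate}
If $V$ becomes empty, the procedure \emph{fails}.

\begin{lemma}\label{lem:audit}
If {\sc Audit}$(\lambda)$ returns $T$, then $s(T)/|N(T)|\le6\lambda$. If it fails, then under the prices that the voters keep, every voter is priced out at $\lambda$ and $\sum_{i\in[n]}p_{ij}\le Ls_j$ for every $j$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:auction}(b), since $|N(T)|\ge|V|/2$. Suppose the procedure fails. Then every voter is discarded exactly once, and is priced out by Lemma~\ref{lem:auction}(c).

Fix a candidate $j$. By Lemma~\ref{lem:auction}(a), the voters discarded in any one round contribute at most $s_j$ to $\sum_ip_{ij}$. Each round more than halves $|V|$, so there are at most $1+\log_2n$ rounds. Thus $\sum_ip_{ij}\le(1+\log_2n)s_j$.

For the bound in terms of $m$, let $K=s_j/\lambda$ and group the rounds by the size of $V$.
\begin{itemize}
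\item Rounds with $|V|\ge mK$ contribute nothing, because Step 1 of the auction gives $j$ price $0$.
\item At most $\lceil\log_2m\rceil$ rounds have $K<|V|<mK$, and each contributes at most $s_j$.
\item Once $|V|\le K$, at most $K$ voters remain to be discarded. Each has $p_{ij}\le\lambda$, so together they contribute at most $\lambda K=s_j$.
\end{itemize}
Thus also $\sum_ip_{ij}\le(1+\lceil\log_2m\rceil)s_j$.
\end{proof}

\paragraph{Choosing the Budget.} Start with $\lambda=s_{\min}/n\le\delta$, and double $\lambda$ until {\sc Audit}$(\lambda)$ returns a committee $T$. By Lemmas~\ref{lem:audit} and~\ref{lem:price}, the procedure can fail only if $\lambda\le L\delta$. So the doubling stops at some $\lambda\le2L\delta$, and
\[
\delta\le\frac{s(T)}{|N(T)|}\le6\lambda\le12L\delta .
\]
Multiplying by $R$ gives the claimed approximation.

\paragraph{Running Time.} Since $\delta\le s(C)$, we try at most $2+\log_2(Ln\,s(C)/s_{\min})$ values of $\lambda$. Each needs at most $1+\log_2n$ auctions, and each auction makes at most $m$ purchases.

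To keep the numbers short, collect the price of $j$ from the voters in index order, each paying the smaller of her bid and the amount still due. If $D$ is a common denominator of $\lambda$, the sizes and the payments so far, then $D\prod_{i\text{ active}}(r_i-U_i(T))$ is a common denominator of the current bids and the next payments. So each purchase lengthens the denominator by at most $\sum_i\lceil\log_2r_i\rceil$ bits. All bids and payments lie in $[0,\lambda]$, so they have polynomial length. This completes the proof of \cref{thm:main}. \qed

\section{Lindahl Priceability and the Integrality Gap}
\label{sec:lindahl}
This section and the next draw consequences from the proof above.

\subsection{Lindahl Priceability}
Following~\cite{MSW}, call $W$ \emph{$\theta$-approximate Lindahl priceable} if there are prices $\pi_{ij}\ge0$ such that $\sum_i\pi_{ij}\le Rs_j$ for every $j$, and $\pi_i(T)>\theta$ whenever $T$ satisfies $i$. (In~\cite{MSW} the prices are written per unit of size.) The \emph{Lindahl priceability ratio} $\theta_\ell$ is the supremum of these $\theta$.

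\begin{proposition}\label{prop:lindahl}
For arbitrary sizes and non-negative additive utilities, $\theta_\ell\le\theta_c\le6L\,\theta_\ell$.
\end{proposition}
\begin{proof}
The first inequality is Lemma~\ref{lem:price} with $\beta=R$. For the second, take any $0<\lambda<\delta/6$. By Lemma~\ref{lem:audit}, {\sc Audit}$(\lambda)$ must fail. If $p$ denotes the resulting prices, then $\pi=(R/L)\,p$ shows that $\theta_\ell\ge R\lambda/L$. Now let $\lambda$ tend to $\delta/6$.
\end{proof}

\subsection{Integrality Gap}
For {\sc Approval Elections}, the relaxation used in~\cite{MSW} is the following, over non-negative variables with $\sum_iz_i>0$:
\begin{gather*}
\text{Minimize } R\cdot\frac{\sum_jx_j}{\sum_iz_i},\ \text{s.t.}\\
\forall i\in[n],\ \sum_{j\in A_i}y_{ij}\ge r_iz_i;\\
\forall i\in[n],\ \forall j\in A_i,\ y_{ij}\le\min(x_j,z_i).
\end{gather*}
Let $\theta_p$ be its optimal value.

\begin{proposition}
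For {\sc Approval Elections}, $\theta_c\le6L\,\theta_p$.
\end{proposition}
\begin{proof}
Take $\lambda$ and $p$ as in the previous proof, and let $(x,y,z)$ be feasible. If $z_i>0$, the numbers $y_{ij}/z_i$ for $j\in A_i$ lie in $[0,1]$ and sum to at least $r_i$. So $\sum_{j\in A_i}p_{ij}y_{ij}/z_i$ is at least the total price of the $r_i$ candidates in $A_i$ that are cheapest for $i$. These candidates satisfy $i$, so their price is at least $\lambda$. Summing over the voters,
\[
\lambda\sum_iz_i\le\sum_i\sum_{j\in A_i}p_{ij}y_{ij}\le\sum_jx_j\sum_ip_{ij}\le L\sum_jx_j .
\]
Hence $\theta_p\ge R\lambda/L$, and we again let $\lambda$ tend to $\delta/6$.
\end{proof}

\section{Sub-core for {\sc Approval Elections}}
\label{sec:subcore}
In the \emph{sub-core} of~\cite{MSW}, voter $i$ joins a deviation $T$ only if $A_i\cap W\subsetneq A_i\cap T$. Define $\theta_{sc}$ like $\theta_c$, with this condition in place of $U_i(T)>U_i(W)$.

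\begin{theorem}
For {\sc Approval Elections}, $\theta_{sc}$ can be approximated within a factor $12L$ in deterministic polynomial time.
\end{theorem}
\begin{proof}
The proof of \cref{thm:main} approximates $\delta$ for any positive integer targets. Set $u_{ij}=m$ for $j\in A_i\cap W$, set $u_{ij}=1$ for $j\in A_i\setminus W$, and set $u_{ij}=0$ otherwise. Let $r_i=m|A_i\cap W|+1$. A committee that omits a member of $A_i\cap W$ has utility at most $m(|A_i\cap W|-1)+m<r_i$. A committee that contains $A_i\cap W$ reaches $r_i$ exactly when it contains a further member of $A_i$. So $T$ satisfies $i$ if and only if $A_i\cap W\subsetneq A_i\cap T$, and $\theta_{sc}=R\delta$ for this input.
\end{proof}

\section{Conclusion}
A greedy auction, repeated on a halving set of voters, suffices to audit the core within a logarithmic factor under additive utilities. We have not optimized the constant. The logarithm cannot be removed while the lower bound comes from prices alone: for {\sc Approval Elections}, \cite{MSW} shows that $\theta_\ell=\theta_p$ and gives instances with $\theta_c/\theta_p=\Omega(\log\min(m,n))$. Our argument leaves open whether a different lower bound yields a constant factor approximation.

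\begin{thebibliography}{99}

\bibitem{Ai}
Y.~Ai.
\newblock Full justified representation under Hare and Droop quotas in polynomial time.
\newblock Preprint, 2026. Cited from memory; see also~\cite{NT}.

\bibitem{BKV}
B.~Bahmani, R.~Kumar, and S.~Vassilvitskii.
\newblock Densest subgraph in streaming and MapReduce.
\newblock {\em Proc. VLDB Endowment}, 5(5):454--465, 2012.

\bibitem{BGP}
P.~Becker, M.~Greger, and D.~Peters.
\newblock Existence of the core in approval-based committee elections.
\newblock arXiv:2609.11912, 2026.

\bibitem{Carr}
R.~D. Carr, L.~K. Fleischer, V.~J. Leung, and C.~A. Phillips.
\newblock Strengthening integrality gaps for capacitated network design and covering problems.
\newblock In {\em SODA}, 2000.

\bibitem{Charikar}
M.~Charikar.
\newblock Greedy approximation algorithms for finding dense components in a graph.
\newblock In {\em APPROX}, 2000.

\bibitem{Chvatal}
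V.~Chv\'atal.
\newblock A greedy heuristic for the set-covering problem.
\newblock {\em Mathematics of Operations Research}, 4(3):233--235, 1979.

\bibitem{Foley}
D.~K. Foley.
\newblock Lindahl's solution and the core of an economy with public goods.
\newblock {\em Econometrica}, 38(1):66--72, 1970.

\bibitem{JMW}
Z.~Jiang, K.~Munagala, and K.~Wang.
\newblock Approximately stable committee selection.
\newblock In {\em STOC}, 2020.

\bibitem{MSW}
K.~Munagala, Y.~Shen, and K.~Wang.
\newblock Auditing for core stability in participatory budgeting.
\newblock arXiv:2209.14468, 2022.

\bibitem{NT}
T.~Y. Neoh and N.~Teh.
\newblock Strengthening proportionality in participatory budgeting with additive utilities.
\newblock arXiv:2609.08888, 2026.

\bibitem{BOS}
G.~Papasotiropoulos, S.~Z. Pishbin, O.~Skibski, P.~Skowron, and T.~W\k{a}s.
\newblock Method of Equal Shares with bounded overspending.
\newblock arXiv:2409.15005, 2024.

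\bibitem{PPS}
D.~Peters, G.~Pierczy\'nski, and P.~Skowron.
\newblock Proportional participatory budgeting with additive utilities.
\newblock In {\em NeurIPS}, 2021.

\bibitem{PS}
D.~Peters and P.~Skowron.
\newblock Proportionality and the limits of welfarism.
\newblock In {\em EC}, 2020.

\bibitem{RV}
S.~Rajagopalan and V.~V. Vazirani.
\newblock Primal-dual RNC approximation algorithms for set cover and covering integer programs.
\newblock {\em SIAM Journal on Computing}, 28(2):525--540, 1998.

\bibitem{Shi}
Y.~Shi, Y.~Ran, Z.~Zhang, J.~Willson, G.~Tong, and D.-Z. Du.
\newblock Approximation algorithm for the partial set multi-cover problem.
\newblock arXiv:1811.08185, 2018.

\end{thebibliography}

\end{document}
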